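\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\V{{\mathbf V}}
\def\cA{{\mathcal A}}
\def\cN{{\mathcal N}}
\def\EE{{\mathbb E}}
\def\tE{{\tilde E}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\sloppy

\title{Brute force searching, sparse syndromes and Guesswork for sources with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an attacker reads the syndrome of a secret binary word under a low-density parity-check code and then tests candidates one at a time. The effort is commonly estimated by treating the word as uniform on a typical set and dividing by the number of syndromes. For Gallager's ensemble with any fixed degrees, we identify its exponential growth rate by proving that the syndrome can be exchanged for memoryless observations of the letters, at an explicit price that does not depend on the source. For every source, this gives the ensemble-averaged Guesswork moments of the orders in $(0,1]\cup[2,3]\cup[4,5]\cup\cdots$. At no other positive order does such an exchange hold for all sources and degrees. For every finite-alphabet stationary ergodic source and almost every code, it gives the typical Guesswork and the conditional entropy, and hence a variational formula for MAP thresholds on ergodic channels with memory. The moment formula also holds for almost every code if the source is i.i.d., or is a symmetric Markov chain with symmetric memoryless side information.
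\end{abstract}

\section{Introduction}

Consider a system that stores a few linear functions of a secret rather than the secret itself. How many guesses does an attacker who obtains them need? In the biometric schemes of \cite{Draper07,Sutcu08}, the stored functions are the syndrome of a low-density parity-check (LDPC) code, and security is assessed by regarding the secret as uniform on a typical set. Christiansen, Duffy, du Pin Calmon and M\'edard \cite{CDCM} questioned this equipartition ansatz. For i.i.d. letters and no syndrome, they showed that it overstates the expected Guesswork of a typical word by an exponential factor.

The applications have two further features: the attacker holds the syndrome, and the letters are dependent. Counting the words that remain is then a problem about a spin system on a sparse random graph, with an arbitrary second interaction supplied by the source. Even the conditional entropy has, to our knowledge, been identified only for memoryless sources and special erasure models.

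Here we show that, for binary words and Gallager's ensemble, the code and the source decouple. The Guesswork exponent given the syndrome is the largest exponent given a memoryless observation, less a price that depends only on the observation and the degrees of the code. For ensemble-averaged moments whose order lies in $(0,1]\cup[2,3]\cup\cdots$, no assumption on the source is needed. The result therefore applies to a source conditioned on a typical set, as studied in \cite{CDCM}. Used in that way, it yields a Shannon--McMillan theorem for the cosets of almost every Gallager code, valid for all finite-alphabet stationary ergodic sources.

\section{Sparse syndromes and Guesswork}

A \emph{source} is any sequence of pairs $(W_k,Y_k)$, where the word $W_k$ takes values in $\{0,1\}^k$ and the attacker's side information $Y_k$ takes finitely many values. Logarithms are natural. The Guesswork $G(W|Y)$ is the position of $W$ when words are listed in decreasing order of their probability given $Y$ \cite{Massey94}. For $\alpha>0$, put $m=1+\alpha$ and
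\begin{align*}
Z(W|Y):=\sum_y\Big(\sum_w P(W=w,Y=y)^{1/m}\Big)^m.
\end{align*}
Arikan \cite{Arikan96} proved that, for words of length $k$,
\begin{align}
\frac{Z(W|Y)}{(1+k\log2)^\alpha}\le E(G(W|Y)^\alpha)\le Z(W|Y).
\label{eq:arikan}
\end{align}
Letting $\alpha\downarrow0$ gives
\begin{align}
0\le H(W|Y)-E(\log G(W|Y))\le\log(1+k\log 2).
\label{eq:shannon}
\end{align}
Without a syndrome, growth rates and large deviations of Guesswork have since been determined for wide classes of sources \cite{Malone04,Pfister04,Hanawal11,CD13}.

Fix integers $d\ge1$ and $r\ge2$, and let $k$ run through the multiples of $r$. A \emph{layer} is a uniformly random partition of the $k$ sites into blocks of size $r$, with one parity check on each block. Gallager's matrix $M_k$ \cite{Gallager63} consists of $d$ independent layers, chosen independently of the source. The attacker sees
\begin{align*}
S_k:=(M_k,M_kW_k).
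\end{align*}
The syndrome has rate $R=(d/r)\log2$. Statements about almost every code hold however the matrices for different $k$ are coupled.

For Bernoulli words and a dense random matrix of small enough syndrome rate $R$, the exponent of the $\alpha$th moment falls by $\alpha R$; see \cite{Tavakoli26}, which also treats LDPC codes under the hypothesis that coset weight enumerators concentrate. For sparse matrices, integer moments can be averaged by counting tuples of words, but other moments and the entropy cannot. For memoryless noise, replica and cavity calculations of the corresponding exponents appear in \cite{Skantzos03,Mora06}.

Rigorous work has concentrated on the entropy. Montanari \cite{Montanari05} proved the replica lower bound for memoryless symmetric channels, and equality for classes of regular codes was obtained in \cite{Giurgiu16}. General formulae for random factor graphs with i.i.d. uniform letters were proved in \cite{CKPZ,CHLMPP}. For channels with memory, there is density evolution for iterative decoding \cite{Kavcic03}, and there are bounds on the MAP threshold that are tight in special erasure models \cite{Nguyen12}.

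Our proofs draw on several earlier ideas. The reduction to memoryless observations is analogous to the decoupling principle for dense Gaussian systems \cite{Guo05}. Trading checks for observations is the interpolation of \cite{Franz03,Montanari05}, and decorrelation by revealing letters is the pinning lemma \cite{Montanari08,CKPZ}, of which we need a R\'enyi version. That moments above the first behave simply was shown for the Sherrington--Kirkpatrick model in \cite{Talagrand07}. Obtaining concentration at a point of contact with a test function follows Mourrat \cite{Mourrat21}; it is what lets us assume nothing about the source.

\section{Statement of main results}

A \emph{symmetric channel} $V$ selects one of finitely many binary symmetric channels (BSCs) at random, applies it, and reports the output together with the selection. Say that a bit has \emph{bias} $t$ if it is $0$ with probability $(1+t)/2$. Let $I_V(t)$ be the mutual information across $V$ for such an input, and define
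\begin{align*}
\kappa_V(t):=\sum_z\Big(\frac{1+t}2V(z|0)^{\frac1m}+\frac{1-t}2V(z|1)^{\frac1m}\Big)^m.
\end{align*}
For the noiseless channel, these are the entropy $\eta(t)$ of the bit and
\begin{align*}
\phi(t):=\Big(\frac{1+t}2\Big)^m+\Big(\frac{1-t}2\Big)^m.
\end{align*}
For a probability measure $\pi$ on $[0,1]$, let $t_1,\ldots,t_r$ be independent with law $\pi$, and put
\begin{align*}
K(\pi,V):=E\kappa_V(t_1),\qquad C(\pi):=E\phi(t_1\cdots t_r).
\end{align*}
The price of $V$ is
\begin{align*}
J_\alpha(V)&:=\max_\pi\Big\{\log K(\pi,V)-\frac1r\log C(\pi)\Big\},\quad\alpha>0,\\
J_0(V)&:=\max_\pi\Big\{\frac1rE\eta(t_1\cdots t_r)-EI_V(t_1)\Big\}.
\end{align*}

For a $d$-tuple $\V=(V_1,\ldots,V_d)$ of symmetric channels, let $J_\alpha(\V):=\sum_jJ_\alpha(V_j)$. Let $\V(W)$ be the result of passing every letter of $W$ independently through each of the $d$ channels, and define
\begin{align*}
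\Lambda_\V(\alpha)&:=\limsup_{k\to\infty}\frac1k\log E\big(G(W_k|Y_k,\V(W_k))^\alpha\big),\\
\Lambda(\alpha)&:=\sup_\V\{\Lambda_\V(\alpha)-J_\alpha(\V)\},\\
\cA&:=(0,1]\cup[2,3]\cup[4,5]\cup\cdots.
\end{align*}
No code appears in these quantities. All proofs are in the Appendix.

\begin{theorem}
\label{thm:main}
For every source and every $\alpha\in\cA$,
\begin{align}
\limsup_{k\to\infty}\frac1k\log E\big(G(W_k|Y_k,S_k)^\alpha\big)=\Lambda(\alpha).
\label{eq:main}
\end{align}
If every $\Lambda_\V(\alpha)$ is a limit, then so is the left side. If $\alpha>0$ is not in $\cA$ and $d=1$, then no choice of prices makes \eqref{eq:main} true for all i.i.d. sources.
\end{theorem}

The expectation in \eqref{eq:main} includes the matrix. The next two results concern individual codes. When $(W_k,Y_k)$ consists of the first $k$ letters of a stationary pair process, subadditivity gives the limit
\begin{align*}
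h_\V:=\lim_{k\to\infty}\frac1kH(W_k|Y_k,\V(W_k)).
\end{align*}

\begin{theorem}
\label{thm:aep}
Let $(W_k,Y_k)$ be the first $k$ letters of a stationary ergodic pair process with a finite alphabet, and put
\begin{align*}
\gamma:=\sup_\V\{h_\V-J_0(\V)\}.
\end{align*}
For almost every sequence of matrices, regarded as fixed, $k^{-1}\log G(W_k|Y_k,M_kW_k)$ converges to $\gamma$ in mean, and
\begin{align*}
\lim_{k\to\infty}\frac1kH(W_k|Y_k,M_kW_k)=\gamma.
\end{align*}
\end{theorem}

\begin{theorem}
\label{thm:typical}
Suppose that the letter pairs of $(W_k,Y_k)$ are i.i.d., or that $W_k$ is a stationary Markov chain that changes state with a fixed probability in $(0,1)$ and $Y_k$ is its image under a memoryless symmetric channel. Then, for every $\alpha\in\cA$, almost surely
\begin{align*}
\lim_{k\to\infty}\frac1k\log E\big(G(W_k|Y_k,S_k)^\alpha\,\big|\,M_k\big)=\Lambda(\alpha).
\end{align*}
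\end{theorem}

These formulae show where the counting estimate comes from. If every $V_j$ is the BSC with crossover probability $1/2$, then $J_0(\V)=R$, and $h_\V-J_0(\V)$ is the conditional entropy rate less the syndrome rate. The estimate is thus one term of a supremum. It gives the typical Guesswork precisely when no other term is larger.

Theorem \ref{thm:aep} also has a channel coding interpretation. Let $W_k$ be uniform and let $Y_k$ be the output of a channel that makes the pair stationary and ergodic, such as a Gilbert--Elliott or a quantized intersymbol interference channel. Then $\gamma$ is the equivocation rate of a random coset of the Gallager code. The MAP threshold, defined as the noise level at which that rate becomes positive \cite{RU08}, is the level at which $h_\V>J_0(\V)$ first holds for some $\V$.

As its source is arbitrary, Theorem \ref{thm:main} covers irregular column weights too. Repeating each letter according to its weight and applying a single layer produces the configuration model with row weight $r$.

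\section{Example}

Let the letters be i.i.d. with $P(1)=p\in(0,1/2)$, and let there be no side information. The $\epsilon$-typical set consists of the words whose proportion of ones lies in
\begin{align*}
I=\{x\in[0,1]:|x-p|\log((1-p)/p)\le\epsilon\}.
\end{align*}
As in \cite{CDCM}, let $W^\epsilon_k$ be the word conditioned on this set and let $U^\epsilon_k$ be uniform on it. Define
\begin{align*}
\Theta(x):=\sup_{\V,Q}\{\alpha H_Q(X|O)-D(Q\|Q_X\times\V)-J_\alpha(\V)\},
\end{align*}
where $Q$ ranges over the joint laws of a bit $X$ and an output $O$ of $\V$ with $Q(X=1)=x$. Evaluating $\Lambda_\V$ by the method of types, Theorem \ref{thm:main} shows that for $\alpha\in\cA$ the two exponents given the syndrome are
\begin{align*}
\Lambda_{W^\epsilon}(\alpha)&=\sup_{x\in I}\{\Theta(x)-D(x\|p)\},\\
\Lambda_{U^\epsilon}(\alpha)&=\sup_{x\in I}\{\Theta(x)+h(x)\}-\max_{x\in I}h(x),
\end{align*}
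where $h$ is the binary entropy. With no layers, $\Theta(x)=\alpha h(x)$ and these are the exponents of \cite{CDCM}.

To see the effect of memory, compare the unconditioned word with its sequence of partial sums modulo two, which is a Markov chain. One is a relabelling of the other, so without a syndrome they have the same Guesswork distribution.

Take $\alpha=1$. A channel $V_j$ then matters only through its Bhattacharyya parameter $\beta_j\in[0,1]$, since $2\kappa_{V_j}(t)=1+\beta_j+(1-\beta_j)t^2$. With $r'=r/(r-1)$, H\"older's inequality gives
\begin{align*}
J_1(V_j)=\frac1{r'}\log\frac{(1+\beta_j)^{r'}+(1-\beta_j)^{r'}}2.
\end{align*}
Put $\beta=\prod_j\beta_j$ and $b=2\sqrt{p(1-p)}$. Expanding the square in $Z$ shows that $\exp\Lambda_\V(1)$ is $1+b\beta$ for the i.i.d. word. For the Markov word it is the larger root of $(x-1)(x-\beta)=b^2\beta$.

The root equals $1+b\beta$ when $\beta\in\{0,1\}$ and is strictly smaller otherwise. The i.i.d. maximum is not at $\beta=1$, where the derivative in $\beta_1$ is $b/(1+b)-1/2<0$, and $\beta=0$ contributes at most zero. So whenever the i.i.d. exponent is positive, the syndrome makes the Markov word exponentially easier to guess on average than the i.i.d. word. No estimate based only on the R\'enyi entropies of the source can detect this.

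\section{Conclusion}

For binary words and Gallager's ensemble, a sparse syndrome can be exchanged for memoryless observations at an explicit price. This replaces the equipartition estimate with exact exponents, for averaged moments of order in $\cA$ with any source, and for the typical Guesswork of stationary ergodic sources. We have not determined moments of other orders, nor the moments for individual codes beyond the sources of Theorem \ref{thm:typical}.

\appendix

Since a source is an arbitrary sequence of pairs, an estimate with error $o(k)$ that holds for every source holds uniformly over sources.

A BSC with crossover probability $q\le1/2$ has a \emph{parameter} $u\in[0,1]$ defined by $((1-u)/(1+u))^m=q/(1-q)$, and for it $\kappa(t)=\phi(ut)/\phi(u)$. Both $\kappa_V$ and $I_V$ are linear under mixing of channels. Hence every finite positive combination of the functions $t\mapsto\phi(ut)$ is proportional to some $\kappa_V$. Also $2^{-\alpha}\le\kappa_V\le1$.

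On $[-1,1]$ there is the absolutely convergent expansion
\begin{align}
\phi(t)=\sum_{j\ge0}c_jt^{2j},\qquad c_j=2^{-\alpha}\binom m{2j}.
\label{eq:series}
\end{align}
Counting negative factors in the binomial coefficient shows that all $c_j\ge0$ if $\alpha\in\cA$. For every other $\alpha>0$, we have $c_j<0$ for all large $j$.

Write $C(\pi_1,\ldots,\pi_r):=E\phi(t_1\cdots t_r)$ for independent $t_j$ with laws $\pi_j$.

\begin{lemma}
\label{lem:net}
Let $\alpha\in\cA$. Then
\begin{align}
C(\pi_1,\ldots,\pi_r)\le\prod_jC(\pi_j)^{1/r}.
\label{eq:holder}
\end{align}
For every $\delta>0$ there is a finite set $\cN_\delta$ of symmetric channels such that, for all $\pi$,
\begin{align}
\frac1r\log C(\pi)\le\max_{V\in\cN_\delta}\{\log K(\pi,V)-J_\alpha(V)\}+\delta.
\label{eq:net}
\end{align}
\end{lemma}

\begin{IEEEproof}
Equation \eqref{eq:holder} follows from \eqref{eq:series} and H\"older's inequality. For finitely supported $\pi'$, choose $V$ with $K(\cdot,V)$ proportional to $C(\cdot,\pi',\ldots,\pi')$. By \eqref{eq:holder}, the maximum defining $J_\alpha(V)$ is attained at $\pi'$, so
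\begin{align*}
e^{-J_\alpha(V)}K(\pi,V)=C(\pi,\pi',\ldots,\pi')\,C(\pi')^{1/r-1}.
\end{align*}
This tends to $C(\pi)^{1/r}$ as $\pi'\to\pi$ weakly. Thus the open sets of measures on which a single channel gives strict inequality in \eqref{eq:net} cover the compact space of all $\pi$. Take a finite subcover.
\end{IEEEproof}

We enlarge $\cN_\delta$ by the BSCs whose parameters lie in a finite grid in $[0,1]$. The grid contains $1$, and is fine enough that rounding $u$ to it changes $\phi(ut)$ by at most $2^{-\alpha-1}\delta$ for all $t$.

Below, $\avg$ denotes an average over independent uniform indices from a finite set.

\begin{lemma}
\label{lem:cov}
Let $\la\cdot\ra$ be an expectation and let $f_{a,o}$ be finitely many $[0,1]$-valued random variables. For $p>1$ there is $c>0$, depending only on $p$, such that
\begin{align}
&\avg_{a,b}\sum_{o,o'}\la f_{a,o}f_{b,o'}\ra^p\ge\Big(\avg_a\sum_o\la f_{a,o}\ra^p\Big)^2\nonumber\\
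&\qquad+c\avg_{a,b}\sum_{o,o'}|\Cov(f_{a,o},f_{b,o'})|^{\max(p,2)}.
\label{eq:convex}
\end{align}
For bounded random variables $g_a$ and any $g$ with $|g|\le1$,
\begin{align}
\avg_a|\Cov(g_a,g)|\le\Big(\avg_{a,b}|\Cov(g_a,g_b)|\Big)^{1/2}.
\label{eq:decor}
\end{align}
\end{lemma}

\begin{IEEEproof}
For $x,z\in[0,1]$,
\begin{align*}
x^p\ge z^p+pz^{p-1}(x-z)+c|x-z|^{\max(p,2)}.
\end{align*}
Apply this with $x=\la f_{a,o}f_{b,o'}\ra$ and $z=\la f_{a,o}\ra\la f_{b,o'}\ra$. The middle terms add up to
\begin{align*}
p\Var\Big(\avg_a\sum_o\la f_{a,o}\ra^{p-1}f_{a,o}\Big)\ge0,
\end{align*}
which proves \eqref{eq:convex}. The left side of \eqref{eq:decor} is $\Cov(\avg_a\pm g_a,g)$ for suitable signs, so the Cauchy--Schwarz inequality applies.
\end{IEEEproof}

We now interpolate between one layer and memoryless observations. Fix a finite set $\cN$ of symmetric channels that contains the noiseless one. A \emph{test} of type $\oplus$ reveals the parity of $r$ sites. A test of type $V\in\cN$ observes one site through $V$.

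Let $n=(n_\oplus,(n_V))$ count the tests of each type, subject to
\begin{align*}
s(n):=rn_\oplus+\sum_Vn_V\le k.
\end{align*}
Place the tests uniformly at random on disjoint sets of sites, and call the remaining sites \emph{free}. For a given placement, let $O$ be the outcomes and put $Z_n:=Z(W_k|Y_k,O)$. For $\alpha>0$ and a fixed integer $\theta\ge1$, define
\begin{align*}
F(n):=\log E(Z_n^\theta)-\theta\sum_Vn_VJ_\alpha(V).
\end{align*}
For $\alpha=0$, define
\begin{align*}
F(n):=E\,H(W_k|Y_k,O)-\sum_Vn_VJ_0(V).
\end{align*}
In both cases the expectation is over the placement.

Write $n+e$ for $n$ with one more test of type $e$, and set $D_e(n):=F(n+e)-F(n)$. A sequence $n=n(k)$ is \emph{flat} if $k-s(n)\to\infty$ and $D_V(n+V)-D_V(n)\to0$ for all $V\in\cN$.

\begin{lemma}
\label{lem:inc}
The increments $D_e$ are uniformly bounded. If $k-s(n)\to\infty$, then for every type $e$
\begin{align}
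D_e(n+e)\ge D_e(n)-o(1).
\label{eq:second}
\end{align}
Along a flat sequence, the following hold.

(a) If $\alpha=0$, or if $\alpha>0$ and $\theta=1$, then
\begin{align*}
D_\oplus/r\ge\max_VD_V-o(1).
\end{align*}

(b) If $\alpha\in\cA$ and $\cN=\cN_\delta$, then
\begin{align*}
D_\oplus/r\le\max_VD_V+\zeta+o(1),
\end{align*}
where $\zeta=\delta$ if $\theta=1$, and $\zeta=2\delta\theta+\log|\cN|$ if $\theta\ge2$.
\end{lemma}

\begin{IEEEproof}
Step 1 proves \eqref{eq:second} for $\alpha>0$, and Step 2 shows that flatness decorrelates the letters. Steps 3, 4 and 5 treat $\theta=1$, $\theta\ge2$ and $\alpha=0$.

We only ever add one or two tests, and the number of free sites diverges. So, with error $o(1)$, the sites of the new tests may be sampled independently and uniformly from the free ones. All averages over sites are taken in that way.

\emph{\underline{Step 1}}
Let $\alpha>0$. Fix a placement and let $y$ denote a value of $(Y_k,O)$. Let $\tE$ average over $y$ with weights proportional to $(\sum_wP(w,y)^{1/m})^m$. Let $\la\cdot\ra_y$ average over $w$ with weights proportional to $P(w,y)^{1/m}$. Put $\sigma_i=(-1)^{w_i}$ and $t_i=t_i(y)=\la\sigma_i\ra_y$.

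Suppose a new test at location $a$ has outcome $o$ with probability $f_{a,o}(w)^m$. It multiplies $Z_n$ by $\tE\sum_o\la f_{a,o}\ra_y^m$. This factor is $\tE\kappa_V(t_i)$ for a channel at site $i$, and $\tE\phi(\la\sigma_{i_1}\cdots\sigma_{i_r}\ra_y)$ for a check. It lies in $[2^{-\alpha},1]$, so the increments are bounded.

The $\theta$th power of the factor has the same form for $\theta$ independent copies of $(y,w)$. In that case $o$ is a $\theta$-tuple and $f_{a,o}$ is the product over the copies. Let $\EE$ average over placements with weights proportional to $Z_n^\theta$, and then over the copies of $y$. With $\psi_e:=\avg_a\sum_o\la f_{a,o}\ra^m$, we obtain
\begin{align*}
\frac{E(Z_{n+e}^\theta)}{E(Z_n^\theta)}&=\EE\psi_e+o(1),\\
\frac{E(Z_{n+2e}^\theta)}{E(Z_n^\theta)}&=\EE\avg_{a,b}\sum_{o,o'}\la f_{a,o}f_{b,o'}\ra^m+o(1).
\end{align*}
Divide the second ratio by the square of the first, which is at most one. By \eqref{eq:convex},
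\begin{align}
&e^{D_e(n+e)-D_e(n)}\ge1+\Var_\EE(\psi_e)-o(1)\nonumber\\
&\qquad+c\,\EE\avg_{a,b}\sum_{o,o'}|\Cov(f_{a,o},f_{b,o'})|^{\max(m,2)}.
\label{eq:gain}
\end{align}
This proves \eqref{eq:second}.

\emph{\underline{Step 2}}
Let $n$ be flat. Then \eqref{eq:gain} gives $\Var_\EE(\psi_V)\to0$ for every $V\in\cN$. For the noiseless channel, $f_{i,o}$ is the indicator that the $\theta$ copies of letter $i$ equal $o$. Summing over all copies but one, \eqref{eq:gain} also gives
\begin{align}
\EE\avg_{i,j}|\la\sigma_i\sigma_j\ra_y-t_it_j|\to0.
\label{eq:pair}
\end{align}
Removing one factor at a time with \eqref{eq:decor} yields
\begin{align}
\EE\avg_{i_1,\ldots,i_r}|\la\sigma_{i_1}\cdots\sigma_{i_r}\ra_y-t_{i_1}\cdots t_{i_r}|\to0.
\label{eq:product}
\end{align}
As $\phi$ is Lipschitz,
\begin{align}
e^{D_\oplus}=\EE\avg_{i_1,\ldots,i_r}\big(\tE\phi(t_{i_1}\cdots t_{i_r})\big)^\theta+o(1).
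\label{eq:check}
\end{align}

\emph{\underline{Step 3}}
Let $\theta=1$, and let $\pi$ be the empirical law of $|t_i|$ over the free sites. Then $e^{D_\oplus}=\EE C(\pi)+o(1)$ and $\psi_V=K(\pi,V)$. Since the variance of $\psi_V$ vanishes,
\begin{align*}
\log K(\pi,V)-J_\alpha(V)-D_V\to0
\end{align*}
in probability. Now (a) follows from the definition of $J_\alpha$, and (b) from \eqref{eq:net}.

\emph{\underline{Step 4}}
Let $\theta\ge2$, under the hypotheses of (b). For a given placement, let $\pi_i$ be the law of $|t_i(y)|$ under $\tE$, and put
\begin{align*}
\Psi_V:=\avg_iK(\pi_i,V)^\theta.
\end{align*}
Then $\EE\Psi_V=\exp(D_V+\theta J_\alpha(V))$. By \eqref{eq:pair},
\begin{align*}
\frac{E(Z_{n+2V}^\theta)}{E(Z_n^\theta)}=\EE\avg_{i,j}\big(\tE[\kappa_V(t_i)\kappa_V(t_j)]\big)^\theta+o(1).
\end{align*}
Apply \eqref{eq:convex} again, now with expectation $\tE$, exponent $p=\theta$ and a single outcome. Flatness gives $\Var_\EE(\Psi_V)\to0$ and
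\begin{align}
\EE\avg_{i,j}|\Cov_\tE(\kappa_V(t_i),\kappa_V(t_j))|\to0.
\label{eq:outer}
\end{align}

In $\tE\phi(t_{i_1}(y)\cdots t_{i_r}(y))$, replace $y$ by an independent copy $y_j$ in the $j$th factor, for $j=1,\ldots,r$ in turn. At stage $j$, condition on $y_1,\ldots,y_{j-1}$. Let $\bar u(y)$ be the modulus of the product of the other factors, rounded to the grid. Up to an error of $2^{-\alpha}\delta$, the change at this stage is the expectation over $y_1,\ldots,y_{j-1}$ of
\begin{align*}
-\sum_u\Cov_\tE\big(\phi(ut_{i_j}),1_{\{\bar u=u\}}\big).
\end{align*}
The indicator does not depend on $i_j$, and the BSC with parameter $u$ belongs to $\cN$. So \eqref{eq:decor} and \eqref{eq:outer} show that this sum tends to zero in mean.

After $r$ stages we reach $C(\pi_{i_1},\ldots,\pi_{i_r})$, which is at least $2^{-\alpha}$. Hence, up to a term that vanishes in mean,
\begin{align*}
\tE\phi(t_{i_1}\cdots t_{i_r})\le e^{r\delta}C(\pi_{i_1},\ldots,\pi_{i_r}).
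\end{align*}
Equations \eqref{eq:check}, \eqref{eq:holder} and \eqref{eq:net} now give
\begin{align*}
e^{D_\oplus}\le e^{2r\delta\theta}\,\EE\Big(\sum_Ve^{-\theta J_\alpha(V)}\Psi_V\Big)^r+o(1).
\end{align*}
Each $\Psi_V$ is bounded and has vanishing variance, so (b) follows.

\emph{\underline{Step 5}}
For $\alpha=0$, let $\EE$ be the ordinary expectation and $\la\cdot\ra_y$ the posterior average. The increments are bounded, and
\begin{align*}
D_\oplus&=-\EE\avg\eta(\la\sigma_{i_1}\cdots\sigma_{i_r}\ra_y)+o(1),\\
D_V&=-\EE\avg I_V(t_i)-J_0(V).
\end{align*}
The outcomes $O_a,O_b$ of two new tests are independent given the word. The chain rule therefore gives
\begin{align*}
D_e(n+e)-D_e(n)=\EE\avg_{a,b}I(O_a;O_b|y)+o(1),
\end{align*}
which proves \eqref{eq:second}. Along a flat sequence, Pinsker's inequality for the noiseless channel gives \eqref{eq:pair}, and hence \eqref{eq:product}. Then (a) follows from the definition of $J_0$, applied to the empirical law of the $|t_i|$.
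\end{IEEEproof}

Let $n^\oplus$ consist of $k/r$ checks, and let $n^V$ consist of $k$ tests of type $V$.

\begin{lemma}
\label{lem:compare}
In case (a) of Lemma \ref{lem:inc}, for every $V\in\cN$,
\begin{align}
F(n^\oplus)\ge F(n^V)-o(k).
\label{eq:lower}
\end{align}
In case (b),
\begin{align}
F(n^\oplus)\le\max_{n:\,n_\oplus=0,\,s(n)=k}F(n)+\zeta k+o(k).
\label{eq:upper}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $\lambda\in\mathbb R$. Let $B>0$ bound $r|\lambda|$ and all $|D_e|$. Put $A=4B$, $\ell=\lceil\sqrt k\rceil$ and $\rho(x)=(\ell^2+x^2)^{1/2}$, and define
\begin{align*}
\Phi(n):=A\rho(s(n)-k+3\ell)+3A\ell\sum_Ve^{-n_V/\ell}+\lambda rn_\oplus.
\end{align*}
Let $n$ maximize $F-\Phi$, and let $k$ be large. We first show that $n$ is flat.

At least $\ell$ sites are free. Otherwise, remove a check if there is one, and a test of the most frequent type if not. The first term of $\Phi$ falls by at least $A/\sqrt2$, the second rises by $o(1)$, and the third and $F$ each change by at most $B$. This contradicts maximality.

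Every $n_V$ is positive. Otherwise, adding a test of type $V$ increases $F-\Phi$ by at least $3A-A-B-o(1)>0$.

Put $g=A\rho'(s(n)-k+3\ell)$. The partial derivatives of $\Phi$ at $n$ are
\begin{align*}
p_\oplus=r(g+\lambda),\qquad p_V=g-3Ae^{-n_V/\ell},
\end{align*}
and its second derivatives are $O(1/\ell)$. Maximality gives, for every $e$,
\begin{align*}
D_e(n)&\le p_e+o(1),\\
D_e(n)+D_e(n+e)&\le2p_e+o(1).
\end{align*}
If $n_e\ge1$, then \eqref{eq:second} and maximality also give
\begin{align*}
D_e(n)\ge D_e(n-e)-o(1)\ge p_e-o(1).
\end{align*}
Thus $D_e(n)=p_e+o(1)$ whenever $n_e\ge1$. In that case the two-step bound and \eqref{eq:second} give $D_e(n+e)=p_e+o(1)$ as well. So $n$ is flat.

We also note that filling the free sites with tests changes $F$ by at most $B(k-s(n))$. Up to $O(\ell)$, this is no more than the first term of $\Phi(n)$.

For \eqref{eq:lower}, take $\lambda=-\tau$ with $\tau>0$. Lemma \ref{lem:inc}(a) gives $p_V\le g-\tau+o(1)$ for every $V$, so every $n_V=O(\ell)$. Remove these tests and fill the free sites with checks. We obtain
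\begin{align*}
F(n^V)-O(\ell)\le F(n)-\Phi(n)\le F(n^\oplus)+\tau k+O(\ell).
\end{align*}

For \eqref{eq:upper}, take $\lambda=\zeta+\tau$. If $n_\oplus\ge1$, then Lemma \ref{lem:inc}(b) gives $g+\lambda\le g+\zeta+o(1)$, which fails for large $k$. So $n_\oplus=0$. Now
\begin{align*}
F(n^\oplus)-\lambda k-O(\ell)\le F(n)-\Phi(n).
\end{align*}
Filling the free sites with channel tests bounds the right side by the maximum in \eqref{eq:upper} plus $O(\ell)$. In both cases $\tau$ is arbitrary.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:arikan} we may work with $Z$. Revealing an independent random choice averages $Z$ over that choice. Thus, for $d=1$ and $\theta=1$, we have $F(n^\oplus)=\log Z(W_k|Y_k,S_k)$. Any given $V$ may be included in $\cN$, so \eqref{eq:lower} says that
\begin{align}
&\log Z(W_k|Y_k,S_k)\nonumber\\
&\quad\ge\log Z(W_k|Y_k,V(W_k))-kJ_\alpha(V)-o(k).
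\label{eq:layer}
\end{align}

For the reverse bound, take $\cN=\cN_\delta$ and let $n$ attain the maximum in \eqref{eq:upper}. Round each $n_V/k$ up to a multiple $x_V$ of $\delta/|\cN|$, so that $\sum_Vx_V\le1+\delta$. Put $\omega=\sum_Vx_Ve^{-J_\alpha(V)}$, and let $\bar V$ select $V$ with probability $x_Ve^{-J_\alpha(V)}/\omega$. Then
\begin{align*}
K(\pi,\bar V)\le(1+\delta)C(\pi)^{1/r}/\omega,
\end{align*}
so $J_\alpha(\bar V)\le\delta-\log\omega$.

Keep only the selections in which each $V$ is used $n_V$ times. A multinomial distribution gives its own type probability at least $(k+1)^{-|\cN|}$, so
\begin{align*}
Z(W_k|Y_k,\bar V(W_k))\ge\omega^{-k}(k+1)^{-|\cN|}e^{F(n)}.
\end{align*}
It follows that the reverse of \eqref{eq:layer} holds for $\bar V$, with error $2\delta k+o(k)$. Moreover, $\bar V$ lies in a finite set that depends on neither $k$ nor the source.

For general $d$, exchange the layers one at a time, treating the other layers and the observations already introduced as side information. We obtain the lower bound for every fixed $\V$. We obtain the upper bound, with error $2d\delta k+o(k)$, for the maximum over a finite set of $\V$. Letting $k\to\infty$ and then $\delta\downarrow0$ proves \eqref{eq:main} and the assertion about limits.

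Finally, let $\alpha\notin\cA$, and choose $N\ge1$ with $c_j<0$ for $j\ge N$. Let $\pi$ be uniform on $N+1$ points of $(0,1]$. Choose a nonzero signed measure $\mu$ on these points whose moments $\mu_j=\int t^{2j}d\mu$ vanish for $0\le j<N$. By Vandermonde's determinant, $\mu_N\ne0$. The second derivative of $C(\pi+x\mu)$ at $x=0$ is
\begin{align*}
r(r-1)\sum_{j\ge N}c_j\Big(\int t^{2j}d\pi\Big)^{r-2}\mu_j^2<0.
\end{align*}
So $C$, and hence $C^{1/r}$, is not convex on finitely supported measures.

Given any finitely supported $\pi'$, let $X$ be a uniform bit. Let $Y$ observe it through the BSC of parameter $u$, selected with probability proportional to $\pi'(u)\phi(u)$. Then $|t|$ has law $\pi'$ under $\tE$. For i.i.d. copies of $(X,Y)$ and $d=1$, equation \eqref{eq:main} with any prices $J$ reduces to
\begin{align*}
C(\pi')^{1/r}=\sup_Ve^{-J(V)}K(\pi',V).
\end{align*}
The right side is convex in $\pi'$, so this fails for some $\pi'$.
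\end{IEEEproof}

We shall use the bounded differences inequality for permutations \cite{McDiarmid89}. Suppose that a function $f$ of $d$ independent uniform permutations of $k$ points changes by at most $b$ under a transposition in any one of them. Then
\begin{align}
P(|f-Ef|\ge xk)\le2\exp(-x^2k/(2db^2)).
\label{eq:conc}
\end{align}
A transposition alters at most two checks. So \eqref{eq:conc} applies to $H(W_k|Y_k,M_kW_k)$ and to $\log Z(W_k|Y_k,M_kW_k)$, viewed as functions of the matrix, with $b=2\log2$ and $b=2\alpha\log2$ respectively.

\begin{IEEEproof}[Proof of Theorem \ref{thm:aep}]
Step 1 bounds the mean from below. Step 2 bounds small moments for the source conditioned on a typical set, and Step 3 applies Theorem \ref{thm:main} to that source.

\emph{\underline{Step 1}}
Applying \eqref{eq:lower} with $\alpha=0$ to each layer gives $\liminf k^{-1}H(W_k|Y_k,S_k)\ge\gamma$. By \eqref{eq:shannon}, \eqref{eq:conc} and the Borel--Cantelli lemma, almost surely
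\begin{align}
\liminf_{k\to\infty}\frac1kE(\log G(W_k|Y_k,S_k)\,|\,M_k)\ge\gamma.
\label{eq:mean}
\end{align}

\emph{\underline{Step 2}}
Let $\epsilon_L$ be the excess of $H(W_L,Y_L)/L$ over its limit. Write $O_L=\V(W_L)$. Then
\begin{align*}
H(W_L|Y_L,O_L)={}&H(W_L,Y_L)+H(O_L|W_L)\\
&-H(Y_L,O_L).
\end{align*}
The second term is linear in $L$, and $H(Y_L,O_L)/L$ is at least its limit. Hence, for every $\V$,
\begin{align*}
H(W_L|Y_L,O_L)\le L(h_\V+\epsilon_L).
\end{align*}

Fix $L$. Let $T_k$ be the set of pairs $(w,y)$ whose empirical law of sliding $L$-blocks is within total variation $1/L$ of the law of $(W_L,Y_L)$. By ergodicity, $P(T_k)\to1$. For large $k$, let $(W_k',Y_k')$ be the source conditioned on $T_k$.

Let $Q(\cdot|y,o)$ be the equal mixture of the uniform law on $\{0,1\}^L$ and the posterior of $W_L$ given $(Y_L,O_L)=(y,o)$. The posterior is chosen arbitrarily on null events. Then $0\le-\log Q\le L+1$. Define
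\begin{align*}
g(w,y):=-E\log Q(w|y,\V(w)).
\end{align*}
We have $Eg(W_L,Y_L)\le L(h_\V+\epsilon_L)+1$. On $T_k$, the average of $g$ over the sliding blocks is therefore at most $L(h_\V+\epsilon_L)+3$.

For $0\le j<L$, let $Q_j$ be the product of $Q$ over consecutive complete blocks starting at site $j+1$, with the uniform law on the fewer than $2L$ remaining letters. Guess in decreasing order of $\bar Q=L^{-1}\sum_jQ_j$. This takes at most $1/\bar Q\le\prod_jQ_j^{-1/L}$ guesses.

Fix $(w,y)\in T_k$ and average over the channel noise. Each sliding block occurs in exactly one $Q_j$, and the blocks within each $Q_j$ have independent noise. H\"older's inequality, followed by Hoeffding's lemma on each block, gives
\begin{align*}
\log E\bar Q^{-\alpha}&\le\frac1L\sum_j\log EQ_j^{-\alpha}\\
&\le\alpha k(h_\V+\epsilon_L+3/L+\alpha L)+O(1).
\end{align*}
So, for every $\V$, the conditioned source satisfies
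\begin{align}
\Lambda_\V(\alpha)\le\alpha(h_\V+\epsilon_L+3/L+\alpha L).
\label{eq:conditioned}
\end{align}

\emph{\underline{Step 3}}
The quantity $-\log\kappa_V(t)$ is Gallager's function. It is concave in $\alpha$, vanishes at zero and has derivative $I_V(t)$ there \cite[Thm.~5.6.3]{Gallager68}. Dini's theorem, applied to BSCs and followed by mixing, gives
\begin{align*}
\kappa_V(t)=1-\alpha I_V(t)+o(\alpha)\quad\text{as }\alpha\downarrow0,
\end{align*}
uniformly in $t$ and $V$. Thus $J_\alpha(V)/\alpha\to J_0(V)$ uniformly in $V$.

Given $\delta>0$, choose $L$ large and then $\alpha\in(0,1]$ small. By \eqref{eq:conditioned} and Theorem \ref{thm:main}, the $\alpha$th Guesswork moment of $W_k'$, given $Y_k'$ and its syndrome, has exponent at most $\alpha(\gamma+\delta)$. By Markov's inequality, that Guesswork exceeds $e^{k(\gamma+2\delta)}$ with exponentially small probability. These probabilities are summable, so their conditional versions given $M_k$ tend to zero almost surely.

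The optimal list for $W_k$ succeeds within any given number of guesses at least as often as the list designed for $W_k'$. Since $P(T_k)\to1$, almost surely
\begin{align*}
P\big(G(W_k|Y_k,S_k)>e^{k(\gamma+2\delta)}\,\big|\,M_k\big)\to0.
\end{align*}
Now $k^{-1}\log G$ is bounded and $\delta$ is arbitrary. So the positive part of $k^{-1}\log G-\gamma$ tends to zero in conditional mean, and by \eqref{eq:mean} so does the negative part. The entropy statement follows from \eqref{eq:shannon}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:typical}]
Step 1 shows that varying the channels from site to site gains nothing, using reflection positivity as in \cite{FILS78}. Step 2 shows that the ensemble average is typical. A related phenomenon for spin systems on random bipartite graphs was found in \cite{GSV15}.

\emph{\underline{Step 1}}
For a string $A=(\V_1,\ldots,\V_k)$ of $d$-tuples, let $z(A)$ be the value of $Z$ given $Y_k$ and an observation of each letter $i$ through $\V_i$. We claim that each $\Lambda_\V(\alpha)$ is a limit, and that
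\begin{align}
\log z(A)\le\sum_i\Lambda_{\V_i}(\alpha)+O(1)
\label{eq:chess}
\end{align}
uniformly in $A$. For i.i.d. sources, $z$ is a product and both claims are immediate.

In the Markov case, write the transition probabilities as $((1+u\sigma\sigma')/2)^m/\phi(u)$ with $|u|<1$. Let $A^*$ denote $A$ reversed; by reversibility, $z(A^*)=z(A)$. For nonempty strings $A$ and $B$, let $t$ and $t'$ be the biases of their last letters under independent copies of $\tE$. Flipping all letters and outputs shows that these biases have symmetric laws. Joining the two chains at their last letters therefore gives
\begin{align}
z(AB^*)=z(A)z(B)\,E\phi(utt')/\phi(u).
\label{eq:join}
\end{align}
The last factor lies in $[2^{-\alpha},1]$, so each $\Lambda_\V(\alpha)$ is a limit by subadditivity.

Put $N(A):=z(AA^*)^{1/2}$. By \eqref{eq:join}, $N(A)$ is within a constant factor of $z(A)$. By \eqref{eq:series} and the Cauchy--Schwarz inequality, $z(AB^*)\le N(A)N(B)$. In particular, for $j\ge1$,
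\begin{align*}
N(A\V^j)^2&=z\big(A\V^{j-1}(A\V^{j+1})^*\big)\\
&\le N(A\V^{j-1})N(A\V^{j+1}).
\end{align*}
The increments of $\log N(A\V^j)$ are thus nondecreasing, and their limit is $\Lambda_\V(\alpha)$. Hence $N(A\V)\le e^{\Lambda_\V(\alpha)}N(A)$, and \eqref{eq:chess} follows by induction.

\emph{\underline{Step 2}}
Write $Z(M_k):=Z(W_k|Y_k,M_kW_k)$ for a fixed matrix. Fix $\delta>0$ and $\theta\ge2$. Apply \eqref{eq:upper} to one layer, conditionally on the others, and bound the resulting maximum by a sum over all $|\cN_\delta|^k$ assignments of channels to sites. Repeat this for each layer, which is allowed because the error is uniform over sources.

We are left with $|\cN_\delta|^{dk}$ terms, each of the form $(z(A)\exp(-\sum_iJ_\alpha(\V_i)))^\theta$. By \eqref{eq:chess},
\begin{align*}
\frac1k\log E(Z(M_k)^\theta)\le\theta(\Lambda(\alpha)+2d\delta)+2d\log|\cN_\delta|+o(1).
\end{align*}
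The set $\cN_\delta$ does not depend on $\theta$. So, for every $\tau>0$, Markov's inequality with $\delta$ small and $\theta$ large shows that
\begin{align*}
P\big(Z(M_k)>e^{k(\Lambda(\alpha)+\tau)}\big)
\end{align*}
decays faster than any exponential.

On the other hand, $1\le Z(M_k)\le2^{\alpha k}$, and Theorem \ref{thm:main} gives $EZ(M_k)=e^{k\Lambda(\alpha)+o(k)}$. It follows that
\begin{align*}
P\big(|k^{-1}\log Z(M_k)-\Lambda(\alpha)|\le\tau\big)\ge e^{-\tau k-o(k)}.
\end{align*}
As $\tau$ is arbitrary, \eqref{eq:conc} forces $k^{-1}E\log Z(M_k)\to\Lambda(\alpha)$. Almost sure convergence of $k^{-1}\log Z(M_k)$ follows from \eqref{eq:conc} and the Borel--Cantelli lemma, and \eqref{eq:arikan} transfers it to the Guesswork.
\end{IEEEproof}

\end{document}
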